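# Completely positive matrix versus tensor relaxations: the size of quadratic reformulations in polynomial optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A polynomial optimization problem (POP) can be relaxed directly over the cone of completely positive (CP) tensors. It can also be rewritten as a quadratic problem and then relaxed over the cone of CP matrices. We fix a compact feasible set and ask how many variables one quadratic reformulation needs for its CP matrix relaxation to be within $\varepsilon$ of the optimum for all normalized objectives of degree at most $d$. The auxiliary variables and quadratic equations are arbitrary. If the feasible set has dimension at least three and $d\ge4$, or dimension two and $d\ge 6$, the answer is $\Theta(\log(1/\varepsilon))$. The lower bound comes from objectives for which the tensor relaxation is exact. For cubic objectives over a polytope of dimension $k\ge2$, the number is $\Omega(\log\log(1/\varepsilon))$ and $O(\log^{k/(k+1)}(1/\varepsilon))$. As a consequence, the cone of CP tensors of dimension $n$ and order $d$ is a linear image of a linear section of a CP matrix cone if and only if $n\le2$ or $d\le2$.

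## 1 Introduction

Completely positive programming gives exact convex formulations of many non-convex problems. Burer [7] showed that a quadratic objective over linear and binary constraints can be optimized by a linear program over the cone of CP matrices, with constraints that do not depend on the objective. Peña, Vera and Zuluaga [14] obtained a counterpart for general POPs, under suitable conditions, by replacing CP matrices with the CP tensors of Dong [10]. See [8, 11] for later developments.

Every POP becomes quadratic once auxiliary variables are introduced, so it is natural to ask what tensors add. Kuang and Zuluaga [12] compared the CP and completely positive semidefinite (CPSD) tensor relaxations with the matrix relaxations of this *quadratic approach*. They treated one reformulation and a class of quartic problems, found the tensor bounds tighter in experiments, and asked when this happens. Their comparison leaves open whether a better choice of auxiliary variables would close the gap, and how many variables that would take.

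The closest earlier results concern semidefinite programming. Scheiderer [16] proved that the polynomials of bounded degree that are nonnegative on a full-dimensional semialgebraic set have no semidefinite representation, from degree four in three or more variables and from degree six in two variables. Bodirsky, Kummer and Thom [5] proved the same for copositive matrices of order at least five. These theorems are qualitative. The second also shows that CP matrices are more expressive than positive semidefinite (PSD) matrices, so the first does not settle our question. On the positive side, the sum-of-squares hierarchy has error $O(r^{-4})$ at level $r$ on standard feasible sets [3]. Our results are closer in form to the matching logarithmic bounds of Ben-Tal and Nemirovski [2] for polyhedral approximations of the second-order cone.

In this paper, we study the least size $N_d(S,\varepsilon)$ of a quadratic reformulation of a compact feasible set $S$ whose CP matrix relaxation has error at most $\varepsilon$ on all normalized objectives of degree at most $d$. The set and the degree are fixed, and $\varepsilon\to0$. The main contributions are the following.

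1. We prove that $N_d(S,\varepsilon)=\Theta(\log(1/\varepsilon))$ if $\dim S\ge3$ and $d\ge4$, or if $\dim S=2$ and $d\ge6$. In these cases, binary expansion is optimal up to a constant factor among all quadratic reformulations.
2. For $\dim S=2$ and $d\in\{4,5\}$, we prove a lower bound of order $\log^{1/3}(1/\varepsilon)$.
3. For cubic objectives over a polytope of dimension at least two, we show that the size is unbounded but sublogarithmic.
4. We determine exactly which CP and CPSD tensor cones can be represented by CP matrices.

The rest of the article is arranged as follows. Section 2 defines quadratic reformulations and their size. Section 3 constructs accurate reformulations, and Section 4 proves the lower bounds. Section 5 applies these results to the tensor cones. Section 6 lists the cases that remain open.

## 2 Preliminaries

### 2.1 Basic Concepts and Notation

We use the tensor notation of [12]. Let $M_d(x)=x\otimes\cdots\otimes x$, with $d$ factors. The *CP tensor cone* $\mathcal C^*_{n,d}(\mathbb R^n_+)$ is generated by the tensors $M_d(x)$ with $x\in\mathbb R^n_+$. For even $d$, the *CPSD tensor cone* $\mathcal C^*_{n,d}(\mathbb R^n)$ is generated by those with $x\in\mathbb R^n$. We write $\mathcal{CP}_N=\mathcal C^*_{N,2}(\mathbb R^N_+)$.

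Let $\mathbb R_d[x]$ be the space of polynomials $f=\sum_\alpha f_\alpha x^\alpha$ of degree at most $d$, with norm $\|f\|=\sum_\alpha|f_\alpha|$. The symmetric tensor $T_d(f)$ is defined by $f(x)=\langle T_d(f),M_d(1,x)\rangle$.

We consider the POP
$$
\min\{f(x):x\in S\},\qquad S=\{x\in\mathbb R^n_+:p_i(x)\le0,\ i=1,\dots,m_0\},
$$
where $S$ is nonempty and compact. Its CP or CPSD tensor relaxation replaces $M_d(1,x)$ by an element of the corresponding cone, with the order chosen at least as large as all the degrees. By $\dim S$ we mean the dimension of $S$ as a semialgebraic set.

The letters $C$ and $c$ denote positive constants that may change from line to line. These constants, and those in $O(\cdot)$ and $\Omega(\cdot)$, depend only on $d$ and on the description of $S$.

### 2.2 Quadratic Reformulations and Their Size

**Definition 1.** A *quadratic reformulation* of $S$ of degree $d$ and size $N$ consists of real symmetric $N\times N$ matrices $E_1,\dots,E_q$ and $A_\alpha$, $|\alpha|\le d$, with $A_0=e_1e_1^T$, such that
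$$
F_x=\{z\in\mathbb R^N_+:\ z^TE_jz=0\ \ \forall j,\quad z^TA_\alpha z=x^\alpha\ \ \forall\alpha\}
$$
is nonempty for every $x\in S$.

For $f\in\mathbb R_d[x]$, put $A_f=\sum_\alpha f_\alpha A_\alpha$. The *CP matrix relaxation* gives the lower bound
$$
\beta(f)=\inf\{\langle A_f,Z\rangle:\ Z_{11}=1,\ \ \langle E_j,Z\rangle=0\ \ \forall j,\ \ Z\in\mathcal{CP}_N\}. \tag{1}
$$

**Definition 2.** The *error* of a reformulation is the supremum of $\min_Sf-\beta(f)$ over $f\in\mathbb R_d[x]$ with $\|f\|\le1$. We write $N_d(S,\varepsilon)$ for the least size of a reformulation with error at most $\varepsilon$.

Since $z_1=1$, inhomogeneous quadratic equations are allowed, and there is no limit on their number. An inequality costs one slack variable, and a free variable is a difference of two nonnegative ones. The reformulation $y_c=x_ax_b$ of [12] is therefore an example, with any valid quadratic equations added. The reformulation may depend on $S$, $d$ and $\varepsilon$, but not on the objective.

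We do not require every solution $z$ of the equations to come from a point of $S$. This makes the lower bounds stronger, and both of our constructions do have this property. The lower bounds also apply to the doubly nonnegative and PSD relaxations, which are weaker than (1).

Definition 1 makes sense for any compact set. A reformulation of $S$ induces one of the same size for any fixed affine image of $S$, and the error grows by at most a constant factor.

## 3 Accurate Quadratic Reformulations of POPs

Both constructions use the bounded case of Burer's theorem.

**Lemma 1** (Burer [7]). *Let $\{v\ge0:Bv=b\}$ be a nonempty polytope on which $v_j\le1$ for $j\in J$. Let $X$ be the set of its points with $v_j\in\{0,1\}$ for $j\in J$. Impose on $z=(1,v)$ the equations $(B_iv-b_i)^2=0$ and $v_j(1-v_j)=0$, $j\in J$. Then every feasible $Z$ in (1) equals $\int zz^Td\mu$ for a probability measure $\mu$ on $X$.*

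*Proof.* Write $Z$ as a sum of matrices $(\zeta,v)(\zeta,v)^T$ with nonzero $(\zeta,v)\ge0$. The first equations force $Bv=\zeta b$ in each term. Boundedness gives $\zeta>0$. The numbers $v_j(\zeta-v_j)$ are nonnegative and sum to zero, so each $v/\zeta$ lies in $X$. ∎

For binary $b$ and $v\in[0,1]$, the relation $w=bv$ is equivalent to the linear constraints $0\le w\le b$ and $0\le v-w\le1-b$. Thus the product of $v$ with an $L$-bit number $\sum_{j=1}^L2^{-j}b_j$ fits into Lemma 1 with $O(L)$ variables, slacks included.

### 3.1 POPs of Arbitrary Degree

The first construction combines Lemma 1 with the standard digit-expansion technique (see, e.g., [17]).

**Proposition 1.** *For every $S$ and $d$, $N_d(S,\varepsilon)=O(\log(1/\varepsilon))$.*

*Proof.* Rescale so that $S\subseteq[0,1]^n$, and increase $d$ so that $\deg p_i\le d$. Introduce $x\in[0,1]^n$ and $L$-bit numbers $\hat x_i$ with $0\le x_i-\hat x_i\le2^{-L}$. Introduce $v_\alpha\in[0,1]$ for $|\alpha|\le d$, with $v_0=1$. For each $\alpha\neq0$, choose $i$ with $\alpha_i>0$ and require
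$$
0\le v_\alpha-\hat x_iv_{\alpha-e_i}\le2^{-L}.
$$
Also require $\sum_\alpha(p_i)_\alpha v_\alpha\le0$ for all $i$. This is a mixed-binary linear system of size $O(L)$. Represent $x^\alpha$ by $v_\alpha$.

By induction, every solution has $|v_\alpha-x^\alpha|\le|\alpha|2^{-L}$, and hence $p_i(x)\le C2^{-L}$. The Łojasiewicz inequality [4, Corollary 2.6.7] bounds $\operatorname{dist}(x,S)$ on $[0,1]^n$ by a constant times a positive power of $\max_i\max(p_i(x),0)$. Thus $\operatorname{dist}(x,S)\le C2^{-cL}$. By Lemma 1, the error is at most $C2^{-cL}$.

Adding the equations $v_\alpha=x_iv_{\alpha-e_i}$ makes the quadratic problem equivalent to the POP and cannot increase the error. ∎

### 3.2 Cubic POPs over Polytopes

For cubics, the rounding error can be made relative to the value of the objective. Fewer bits are then needed.

**Lemma 2.** *Let $\mu$ be a finite measure on $[0,1]^k$. Let $\Delta$ be a linear functional on $\mathbb R_3[y]$ that vanishes on $\mathbb R_2[y]$ and satisfies*
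$$
|\Delta(y_i\ell^2)|\le\rho\int\ell^2\,d\mu\qquad\text{for all }i\text{ and all affine }\ell. \tag{2}
$$
*If $0<\kappa\le1/2$ and $f\in\mathbb R_3[y]$ is nonnegative on $[-\kappa,1+\kappa]^k$, then*
$$
|\Delta(f)|\le C\rho\kappa^{-3}\int f\,d\mu,
$$
*where $C$ depends only on $k$.*

*Proof.* Let $y^0$ minimize $f$ on $[0,1]^k$. By continuity we may assume $f(y^0)>0$. Let $f_2$ and $f_3$ be the quadratic and cubic parts of $h\mapsto f(y^0+h)$, and put
$$
H(h)=f_2(h)+2\kappa^{-2}f(y^0)|h|^2 .
$$
For a given $h$, write $\phi(u)=f(y^0+uh)$.

First let $y^0+h\in[0,1]^k$, so that $\phi\ge0$ on $[-\kappa,1+\kappa]$. For $u\in[1/3,2/3]$, the fourth divided difference of $\phi$ at the nodes $-\kappa,0,u,1,1+\kappa$ vanishes. Its weights have signs $+,-,+,-,+$. The weight at $u$ is at least $c$, and those at $0$ and $1$ are $O(1/\kappa)$. Hence
$$
0\le\phi(u)\le C\kappa^{-1}(\phi(0)+\phi(1)).
$$
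The coefficients of $\phi$ obey the same bound with a larger constant. Since $\phi(0)\le\phi(1)$, we obtain
$$
H(h)\le C\kappa^{-2}f(y^0+h)\qquad\text{if }y^0+h\in[0,1]^k. \tag{3}
$$

Next let $|h|=\kappa$, so that $\phi\ge0$ on $[-1,1]$. Then $f(y^0)+f_2(h)\ge0$, and so $H(h)\ge f(y^0)>0$. On $[-1,1]$, the odd part of $\phi$ is bounded in absolute value by the even part, which is at most $H(h)$. Thus $|f_3(h)|\le CH(h)$. By homogeneity,
$$
|f_3(h)|\le C\kappa^{-1}|h|H(h)\qquad\text{for all }h. \tag{4}
$$

Choose orthonormal coordinates in which $H=\sum a_ih_i^2$, with $a_1\ge\dots\ge a_k>0$. Fix $i\le j\le l$. On the box $|h_p|\le\min\{1,\sqrt{a_j/a_p}\}$, inequality (4) gives $|f_3|\le C\kappa^{-1}a_j$. The coefficient of $h_ih_jh_l$ in $f_3$ is therefore at most $C\kappa^{-1}\sqrt{a_ia_j}$ in absolute value.

Put $\ell_\pm=\sqrt{a_i}h_i\pm\sqrt{a_j}h_j$. Then $4\sqrt{a_ia_j}\,h_ih_j=\ell_+^2-\ell_-^2$ and $\ell_\pm^2\le4H$. Since $\Delta$ vanishes on quadratics, (2) gives
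$$
|\Delta(f)|=|\Delta(f_3(y-y^0))|\le C\rho\kappa^{-1}\int H(y-y^0)\,d\mu .
$$
Now apply (3). ∎

**Theorem 1.** *If $S$ is a polytope of dimension $k\ge1$, then $N_3(S,\varepsilon)=O(\log^{k/(k+1)}(1/\varepsilon))$.*

*Proof.* Fix integers $1\le m\le L$ and put $\kappa=2^{-m}$.

*Cells.* Each point of a simplex has a relative neighborhood that is a parallelotope. By triangulation and compactness, $S$ is a finite union of affine images of $[0,1]^k$. Cut $[0,1]$ at the points $2^{-1-jm}$ and $1-2^{-1-jm}$, for $0\le j\le\lceil L/m\rceil$. If one of the resulting intervals is extended at both ends by $\kappa$ times its length, it stays within $2^{-L}$ of $[0,1]$.

Taking products, we write $S$ as a union of $O((L/m)^k)$ cells $\psi_\nu([0,1]^k)$. Each map $\psi_\nu$ is affine, and $\psi_\nu([-\kappa,1+\kappa]^k)$ lies within $C2^{-L}$ of $S$.

*Reformulation.* Let $\rho=2^{-m'}$, where $m'=3m+O(1)$ is chosen so that $C\rho\kappa^{-3}\le1$ in Lemma 2. The mixed-binary linear part consists of:

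- binary variables $\chi_\nu$ with $\sum_\nu\chi_\nu=1$;
- a point $y\in[0,1]^k$ and $m'$-bit numbers $\hat y_i$ with $0\le y_i-\hat y_i\le\rho$;
- the vectors $v_\nu=\chi_\nu(1,y)$ and $w_i=\hat y_i(1,y)$.

All cells share the same bits. We add vectors $u_{\nu i},u'_{\nu i}\in\mathbb R^{k+1}_+$ and the equations
$$
u_{\nu i}u_{\nu i}^T+u'_{\nu i}(u'_{\nu i})^T=v_\nu v_\nu^T. \tag{5}
$$
Let $X_\nu$ be the third-order tensor with slices
$$
v_\nu v_\nu^T\qquad\text{and}\qquad w_iv_\nu^T+\rho\,u_{\nu i}u_{\nu i}^T,\quad i=1,\dots,k.
$$
We require $X_\nu$ to be symmetric, which is a system of quadratic equations. We represent $f$ by $\sum_\nu\langle T_3(f\circ\psi_\nu),X_\nu\rangle$.

Given $x\in S$, choose a cell that contains it, and let $y$ be its local coordinates. The choice $u_{\nu i}=\sqrt{(y_i-\hat y_i)/\rho}\;v_\nu$, with the complementary $u'_{\nu i}$, gives $X_\nu=\chi_\nu M_3(1,y)$. So this is a quadratic reformulation, of size $O(m+(L/m)^k)$.

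*Error.* Let $Z$ be feasible in (1). Lemma 1, applied to a principal submatrix of $Z$, gives a probability measure on the mixed-binary set. Let $\mu_\nu$ be its restriction to $\chi_\nu=1$. Replacing $zz^T$ by $Z$ in $X_\nu$ gives a symmetric tensor, and hence a functional $\mathcal L_\nu$ on $\mathbb R_3[y]$. This functional agrees with $\mu_\nu$ on quadratics. By (5) and $Z\succeq0$,
$$
\int\hat y_i\ell^2d\mu_\nu\le\mathcal L_\nu(y_i\ell^2)\le\int(\hat y_i+\rho)\ell^2d\mu_\nu .
$$
Thus $\Delta=\mathcal L_\nu-\mu_\nu$ satisfies (2). By Lemma 2, $\mathcal L_\nu$ is nonnegative on every cubic that is nonnegative on $[-\kappa,1+\kappa]^k$.

If $\|f\|\le1$, then $f\circ\psi_\nu-\min_Sf+C2^{-L}$ is such a cubic. Summing over $\nu$ shows that the error is at most $C2^{-L}$. Take $m=\lceil L^{k/(k+1)}\rceil$. ∎

If $Z$ has rank one, then each $\mu_\nu$ is zero or a point mass, and (2) forces $\Delta=0$. So this quadratic problem is also equivalent to the POP.

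## 4 Lower Bounds for CP Matrix Relaxations

The proofs have three ingredients. The auxiliary variables can be chosen as algebraic functions of degree $2^{O(N)}$. Such functions obey growth estimates that do not depend on their coefficients. Finally, an accurate CP bound yields an approximate sum of squares of these functions.

### 4.1 Algebraic Selections and Sums of Squares

In this subsection, $S\subset\mathbb R^k$ is compact with nonempty interior, and a reformulation of size $N$ is fixed.

An analytic function $b$ is *algebraic of degree at most $D$* if $P(x,b(x))=0$ for a nonzero complex polynomial $P$ of total degree at most $D$. This property is preserved by analytic continuation and by restriction to a complex line. If $P$ vanishes identically above the line, normalize its restrictions to nearby parallel lines and pass to a limit.

We use effective quantifier elimination [1, Theorem 14.16] in the following form. Consider a formula with real coefficients, boundedly many free variables, and boundedly many quantifier blocks of sizes $k_1,\dots,k_\omega$. Suppose it involves $s$ polynomials of degree at most $\delta$, where $\delta\ge2$. Then it has a quantifier-free equivalent in which the number of polynomials and their degrees are at most $(s\delta)^{O(k_1\cdots k_\omega)}$.

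**Lemma 3.** *There are an integer $D$ with $N<D\le2^{CN}$ and a nonzero polynomial $W$ of degree at most $D$ with the following property. On every nonempty convex open set $\Omega\subset S$ where $W\ne0$, there is a real analytic map $z$ with $z(x)\in F_x$ such that:*

*(a) $z$ continues analytically along every path in $\mathbb C^k\setminus\{W=0\}$, and each coordinate is either identically zero or has no zeros on any branch;*

*(b) every linear combination of $z_1,\dots,z_N$ is algebraic of degree at most $D$.*

*Proof.* Almost every point of $\mathbb R^N$ has a unique nearest point in a given nonempty closed set. By Fubini's theorem, there is a $w\in\mathbb R^N$ that has a unique nearest point $z^*(x)$ in $F_x$ for almost every $x$ with $F_x\ne\emptyset$. The map $z^*$ is semialgebraic.

For a linear form $\varphi$, consider
$$
\Sigma=\{(x,|z-w|^2,\varphi(z)):x\in\mathbb R^k,\ z\in F_x\}\subset\mathbb R^{k+2}.
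$$
Substitute squares for the $z_i$ and add the squares of all the defining equations. This writes $\Sigma$ using $N$ existential variables and one polynomial of bounded degree. So $\Sigma$ has a description by $2^{O(N)}$ polynomials of degree $2^{O(N)}$.

A second elimination, of only three variables, gives the same bounds for
$$
\Gamma=\{(x,t):\exists r\ \forall r',t'\ \ [(x,r,t)\in\Sigma\ \text{ and }\ ((x,r',t')\in\Sigma\Rightarrow r'\ge r)]\}.
$$
The set $\Gamma$ contains the graph of $\varphi(z^*)$ and has measure zero. It therefore lies in the zero set of the product of the nonzero polynomials in its description. This gives a relation $P_\varphi(x,\varphi(z^*(x)))=0$ of degree $2^{O(N)}$.

For each coordinate form $\varphi(z)=z_i$, take the square-free part of $P_\varphi$ and view it as a polynomial in its last variable. Let $W$ be the product, over $i$, of the discriminants, the leading coefficients and the lowest nonzero coefficients. Then $\deg W=2^{O(N)}$. Off $\{W=0\}$, all roots are simple and continue analytically, and each root is identically zero or never zero.

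On some ball in $\Omega$, the map $z^*$ is defined and continuous, so its coordinates are such roots. Let $z$ be their continuation to $\Omega$. The equations of $F_x$ and the relations $P_\varphi$ persist by the identity theorem. The nonzero coordinates stay positive because they cannot vanish. ∎

The next lemma is a Bernstein-type inequality of the kind studied by Roytwarf and Yomdin [15]. We prove the crude version that we need.

**Lemma 4.** *Let $b$ be holomorphic on $|\zeta|<3$ and algebraic of degree at most $D$. Then:*

*(a) $|b(\zeta)|\le e^{CD^4}\max_{[0,1]}|b|$ for $|\zeta|\le2$;*

*(b) $|b(\zeta)|\le2\max_{[-1,1]}|b|$ for $|\zeta|\le cD^{-4}$.*

*If $b$ has no zeros, both maxima may be replaced by $|b(0)|$.*

*Proof.* We may assume $b\not\equiv0$ and write $\sum_{j=0}^Dq_j(\zeta)b^j=0$ with $q_0\ne0$. The nonzero $q_j$ have at most $2D^2$ roots in total. Choose a circle about $0$ with radius in $[2,3)$, and a vertical chord of it through a point of $[0,1]$, both at distance at least $1/(10D^2)$ from these roots. Let $\gamma$ be their union.

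On $\gamma$, the function $b$ does not vanish, and $\log|q_j|$ oscillates by $O(D^2)$ for each nonzero $q_j$. At every point of $\gamma$, the two largest terms $|q_jb^j|$ differ by a factor of at most $D$. So the values of $\log|b|$ on $\gamma$ lie in a union of at most $(D+1)^2$ intervals of length $O(D^2)$. Since $\gamma$ is connected, $\log|b|$ oscillates on it by $O(D^4)$.

The maximum principle gives (a). If $b$ has no zeros, the minimum principle gives the version with $|b(0)|$.

For (b), apply the two-constants theorem in the upper and lower unit half-discs. The harmonic measure of the circular arc at $\zeta$ is $O(|\zeta|)$, so by (a) the loss is a factor $\exp(O(|\zeta|D^4))$. If $b$ has no zeros, apply Harnack's inequality to $CD^4-\log|b/b(0)|$. ∎

By rescaling and iterating (a), a bound can be carried along a chain of $m$ suitably overlapping discs at the cost of a factor $\exp(CmD^4)$.

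The next lemma is a quantitative dual form of the classical fact that a copositive matrix with a strictly positive zero is PSD [9].

**Lemma 5.** *Let $z$ and $\Omega$ be as in Lemma 3, and let $x_0\in\Omega$. Put $R(x)=\sum_iz_i(x)^2/z_i(x_0)^2$, summed over the nonzero coordinates. If $\beta(f)\ge-\eta$, then*
$$
f+\eta+(f(x_0)+\eta)R=\sum_{j=1}^Ng_j^2\qquad\text{on }\Omega, \tag{6}
$$
*where each $g_j$ lies in $U=\operatorname{span}\{z_1,\dots,z_N\}$.*

*Proof.* The left side lies in the span of the products $z_iz_j$. In this space, the sums of squares of elements of $U$ form a closed cone, because a bounded family of them has bounded Gram matrices in a basis of $U$. Each is a sum of at most $N$ squares. It thus suffices to take a functional $\mathcal L$ that is nonnegative on these squares and show that it is nonnegative on the left side of (6).

The matrix $Y=\mathcal L(zz^T)$ is PSD and satisfies $\langle E_j,Y\rangle=0$. We may assume $Y\ne0$. Put $a=z(x_0)$ and write $Y=\sum_vvv^T$. Each $v$ is supported on the support of $a$. With $t_v=\sum_iv_i^2/a_i^2$, summed over that support, both vectors $\sqrt{t_v}\,a\pm v$ are nonnegative. Hence
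$$
Z=Y+\mathcal L(R)\,aa^T=\frac12\sum_v\sum_\pm(\sqrt{t_v}\,a\pm v)(\sqrt{t_v}\,a\pm v)^T
$$
is completely positive. It satisfies $\langle E_j,Z\rangle=0$ and $Z_{11}>0$. So $Z/Z_{11}$ is feasible in (1), and
$$
0\le\langle A_f+\eta A_0,Z\rangle=\mathcal L(f+\eta)+(f(x_0)+\eta)\mathcal L(R).\qquad∎
$$

**Lemma 6.** *There are a point $x_*\in S$, a radius $r\in[2^{-CN},1]$, and a map $z$ as in Lemma 3 that is holomorphic near the closed polydisc $P$ of radius $r$ about $x_*$, with the following property. If $0<\eta\le1/N$, $\beta(f)\ge-\eta$ and $0\le f(x_*)\le\eta$, then there are $g_1,\dots,g_N\in U$ with*
$$
\Big|\sum_jg_j^2-f\Big|\le9N\eta\ \ \text{on }P\cap\mathbb R^k,\qquad |g_j|\le C(1+\|f\|)\ \ \text{on }P .
$$

*Proof.* Let $x_*$ maximize $|W|$ on a fixed closed cube in the interior of $S$. Markov's inequality gives $|\partial^\alpha W(x_*)|\le(CD^2)^{|\alpha|}|W(x_*)|$. So $W$ has no zeros in the polydisc of radius $cD^{-2}$ about $x_*$. For small $c$, the real part of this polydisc lies in $S$, and we apply Lemma 3 to it.

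Lemma 4(b), used on complex lines through $x_*$, gives $|z_i|\le2z_i(x_*)$ on the polydisc of radius $cD^{-6}$. Hence $R\le4N$ on its real part, with $x_0=x_*$. On that real part, (6) gives both claimed bounds. Applying Lemma 4(b) in one coordinate at a time extends the bound on $g_j$ to a polydisc of radius $r=cD^{-10}$. ∎

### 4.2 POPs of Degree at Least Four

As in Scheiderer's argument [16], we place a small copy of a nonnegative polynomial that is not a sum of squares at a well-chosen point. Lemma 6 tells us how small the copy must be.

**Theorem 2.** *Suppose that $\dim S\ge3$ and $d\ge4$, or that $\dim S=2$ and $d\ge6$. For every quadratic reformulation of size $N$, there is an $f\in\mathbb R_d[x]$ with $\|f\|\le1$ that is nonnegative on $\mathbb R^n$, vanishes at a point of $S$, and satisfies*
$$
\beta(f)\le-2^{-CN}.
$$
*Consequently, $N_d(S,\varepsilon)=\Theta(\log(1/\varepsilon))$.*

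*Proof.* In the first case, put $(k,m)=(3,2)$ and take the Choi–Lam polynomial
$$
1+y_1^2y_2^2+y_2^2y_3^2+y_3^2y_1^2-4y_1y_2y_3 .
$$
In the second case, put $(k,m)=(2,3)$ and take the Motzkin polynomial
$$
1+y_1^4y_2^2+y_1^2y_2^4-3y_1^2y_2^2 .
$$
Each has degree $2m$, is nonnegative, vanishes at the all-one vector, and is not a sum of squares [6, 13]. Let $F$ be its translate with $F(0)=0$. The cone of sums of squares is closed. So there is a $\theta>0$ such that
$$
\max_{y\in[-1,1]^k}\big|\sqrt{F(y)}-|G(y)|\big|\ge\theta \tag{7}
$$
for every vector $G$, of any length, of real polynomials of degree at most $m$.

After projecting onto $k$ suitable coordinates, we may assume that $S\subset\mathbb R^k$ has nonempty interior. Take $x_*$ and $r$ from Lemma 6. For $0<\delta\le r/2$, put
$$
f(x)=\delta^{2m}F\big((x-x_*)/\delta\big).
$$
Then $f\ge0$, $f(x_*)=0$ and $\|f\|\le C$.

Suppose that $\beta(f)\ge-\eta$ with $0<\eta\le1/N$, and let $g=(g_j)$ be given by Lemma 6. Let $G(y)$ be the Taylor polynomial of degree $m$ of $\delta^{-m}g(x_*+\delta y)$. By Cauchy's estimates, the remainder has norm at most $C\sqrt N\,\delta r^{-m-1}$ on $[-1,1]^k$. So (7) gives
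$$
\theta\le3\sqrt{N\eta}\,\delta^{-m}+C\sqrt N\,\delta r^{-m-1}.
$$
This fails for $\delta=cr^{m+1}/\sqrt N$ and $\eta=c\delta^{2m}/N$ when $c$ is small. For these values, $\beta(f)<-\eta$ and $\eta\ge2^{-CN}$.

Normalizing $f$ proves the first claim. The second follows from Proposition 1. ∎

This argument does not cover degrees four and five in the plane, because nonnegative bivariate quartics are sums of squares. There we use objectives that are nonnegative on the feasible set but need not be nonnegative elsewhere.

**Theorem 3.** *If $\dim S\ge2$ and $d\ge4$, then every quadratic reformulation of size $N$ has error at least $2^{-CN^3}$.*

*Proof.* We may assume that $S\subset\mathbb R^2$ has nonempty interior. Use coordinates $(s,t)$ centered at the point $x_*$ of Lemma 6. Choose a constant $B$ with $|t|\le B$ on $S$. For $p\in[B+1,B+2]$ and small $\tau\le1/N$, put $a=t+p$ and
$$
F_p(\sigma,t)=\sigma^2(\sigma-a)^2+2\tau\sigma+\tau^2 .
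$$
If $|t|\le B$, then $a\ge1$ and $F_p\ge0$. This is clear for $\sigma\ge0$, and for $\sigma<0$ we have $F_p\ge(\sigma+\tau)^2$.

Set $\delta=r^3\tau^2$ and $\eta=\delta^4\tau^2$. The quartic $f_p(s,t)=\delta^4F_p(s/\delta,t)$ is nonnegative on $S$, has bounded norm, and equals $\eta$ at $x_*$. Suppose that $\beta(f_p)\ge-\eta$ for all $p$.

Let $g$ be given by Lemma 6. Let $G_0(t)+G_1(t)\sigma+G_2(t)\sigma^2$ be the Taylor polynomial in $\sigma$ of $\delta^{-2}g(\delta\sigma,t)$. For $|\sigma|\le2B+2$ and $0\le t\le r$, the remainder is $O(\sqrt N\tau^2)$. Therefore
$$
|G_0+G_1\sigma+G_2\sigma^2|^2=F_p(\sigma,t)+O(N\tau^2).
$$
Comparing coefficients in $\sigma$, and then evaluating at $\sigma=a$, gives
$$
|G_0|^2=O(N\tau^2),\qquad G_0\cdot G_1=\tau+O(N\tau^2),\qquad|G_0+aG_1+a^2G_2|=O(\sqrt\tau).
$$
Take the inner product of the last vector with $G_0$ and divide by $a^2\tau$. This yields
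$$
\frac1{t+p}=-\frac{G_0(t)\cdot G_2(t)}{\tau}+O(N\sqrt\tau). \tag{8}
$$
The function $G_0\cdot G_2$ lies in the span of the $N^2$ functions $z_i(0,t)\,\partial_s^2z_j(0,t)$. This span does not depend on $p$.

Let $m=N^2+1$. Take $m$ equally spaced points $t_i$ spanning $[0,r]$, and $m$ equally spaced points $p_j$ spanning $[B+1,B+2]$. By (8), the Cauchy matrix $(1/(t_i+p_j))$ is entrywise within $CN\sqrt\tau$ of a singular matrix. The entries of its inverse have absolute values
$$
\frac{\prod_l(t_i+p_l)\prod_l(t_l+p_j)}{(t_i+p_j)\prod_{l\ne i}|t_i-t_l|\prod_{l\ne j}|p_j-p_l|}\le(C/r)^m .
$$
Here we used that the two products in the denominator are at least $(r/2e)^{m-1}$ and $(1/2e)^{m-1}$, respectively.

It follows that $CN\sqrt\tau\ge m^{-2}(r/C)^m$. This is false for $\tau=2^{-C'N^3}$ with $C'$ large. For that $\tau$, some $f_p$ has $\beta(f_p)<-\eta$, and $\eta\ge2^{-CN^3}$. ∎

### 4.3 Cubic POPs

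By Theorem 1, the bound of Theorem 2 is false for cubics over polytopes. The obstruction for cubics instead lies near a vertex and involves many scales. The use of coordinate scalings is inspired by [5].

Our objective nearly vanishes on an edge and on a segment whose lines meet outside the feasible set. We continue identity (6) to a point close to that intersection.

**Theorem 4.** *If $S$ is a polytope with $\dim S\ge2$ and $d\ge3$, then every quadratic reformulation of size $N$ has error at least $2^{-2^{CN}}$.*

*Proof.* After passing to an affine image, we may assume $[0,1]^2\subseteq S\subseteq\mathbb R^2_+$. Take $D$ and $W$ from Lemma 3. With $C_1$ a large constant, put
$$
K=e^{C_1D^5},\qquad\tau=K^{-10},\qquad\lambda=\log(1/\tau),\qquad\xi=e^{-\lambda^2},\qquad\Lambda=\lambda^2+1 .
$$
The factor $K$ will absorb constants and the cost of Lemma 4(a) along a chain of $O(D)$ discs.

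*Step 1: scaling.* Substitute $x=(e^{-u}s,\,e^{-(D+1)u}t)$ in $W$. The logarithms of the absolute values of its nonzero coefficients are affine functions of $u$ with distinct integer slopes. There are at most $(D+1)^2$ of them. Any two are within $4D\Lambda$ of each other only on an interval of length at most $8D\Lambda$. So we can fix $u\in[\Lambda,CD^5\Lambda]$ at which no two are that close.

On the set
$$
\mathcal G=\{(s,t)\in\mathbb C^2:e^{-\Lambda}<|s|,|t|<e^{\Lambda}\},
$$
every monomial of degree at most $D$ has modulus between $e^{-D\Lambda}$ and $e^{D\Lambda}$. Hence one term of $W$ exceeds the sum of the moduli of the others, and $W\ne0$ on $\mathcal G$.

The positive real part $\Omega$ of $\mathcal G$ corresponds to a subset of $S$. Lemma 3 gives a map $z$ on $\Omega$ that extends to the universal cover of $\mathcal G$.

*Step 2: the objective.* Put $\ell=1+s-t$ and
$$
f(s,t)=t\ell^2+2\tau\ell+\tfrac14\tau^2(t^2-5t+8).
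$$
This cubic is nonnegative on the quadrant. For $t\le1$, all three terms are nonnegative. For $t\ge1$, use the identity
$$
tf=(t\ell+\tau)^2+\tfrac14\tau^2(t-1)(t-2)^2 .
$$
The identity also shows that $f$ vanishes at $x_0=(1-\tau/2,\,2)\in\Omega$.

Let $V$ be the disc $|s+1|\le1/4$, always reached from the positive axis through the upper half-plane. Apply the zero-free case of Lemma 4(a) to each nonzero $z_i$, along chains of $O(\Lambda)$ discs starting at $x_0$. This gives $|R|\le\exp(D^C)$ for $t\in[\xi,3]$ and $s\in[1/2,2]\cup V$. Choose $\eta=\exp(-D^{C'})$ so that $\eta|1+R|\le\tau^2$ on this set.

In the original coordinates, $\|f\|\le\exp(D^C)$. It therefore suffices to prove $\beta(f)<-\eta$. Suppose otherwise. By Lemma 5,
$$
f+\eta(1+R)=\sum_{j=1}^Ng_j^2, \tag{9}
$$
and this identity holds on the whole cover. For real $s\in[1/2,2]$, it gives
$$
|g_j(s,1+s)|\le C\tau,\qquad\quad|g_j(s,t)|\le C\sqrt\tau\quad\text{for }\xi\le t\le\tau. \tag{10}
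$$

*Step 3: continuation along the edge.* Carry the second bound of (10) in the variable $s$, with $t=\tau$ fixed. This gives $|g_j(s,\tau)|\le K\sqrt\tau$ on $V$. At the point $x_1=(\tau-1,\tau)$, Cauchy's estimate yields
$$
|\partial_sg_j(x_1)|\le8K\sqrt\tau. \tag{11}
$$

We also carry that bound around the circle $|t|=\xi$, with $s\in[1/2,2]$ fixed. All branches are reached within $D$ turns, because $g_j$ is algebraic of degree at most $D$. Carrying the result in $s$ to $V$ gives
$$
|g_j(s,t)|\le K^2\sqrt\tau\le1\qquad\text{for }s\in V,\ |t|=\xi,\text{ and every value of }\arg t. \tag{12}
$$

*Step 4: continuation along the line $\ell=0$.* Let $b_j(t)=g_j(t-1,t)$. By (10), $|b_j|\le C\tau$ on $[3/2,3]$. Continue $b_j$ from $t=7/4$ to $t=1/4$ along the upper half of the circle $|t-1|=3/4$. At the end of this path, $\arg s=\pi$ and $\arg t=0$. So we arrive on the branch used in Step 3.

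Now continue around $|t|=1/4$. Again $D$ turns suffice, so $|b_j|\le K\tau$ on all the branches obtained. By (12), these branches satisfy $|b_j|\le1$ on $|t|=\xi$.

On the annulus $\xi\le|t|\le1/4$, the function $b_j$ is single-valued in some root of $t$. Hadamard's three-circles theorem gives
$$
|b_j(\tau)|\le(K\tau)^{1-\vartheta},\qquad\vartheta=\frac{\lambda-\log4}{\lambda^2-\log4}\le\frac1\lambda .
$$
Since $\tau^{-1/\lambda}=e$, we obtain
$$
|g_j(x_1)|\le eK\tau. \tag{13}
$$

*Step 5: the contradiction.* Differentiate (9) with respect to $s$ at $x_1$. Since $\ell(x_1)=0$, we have $\partial_sf(x_1)=2\tau$. The derivative of $\eta(1+R)$ is $O(\tau^2)$ by Cauchy's estimate. By (11) and (13),
$$
2\tau\le C\tau^2+CNK^2\tau^{3/2}.
$$
This is impossible when $C_1$ is large, because $\sqrt\tau=K^{-5}$ and $N<K$. ∎

## 5 Comparison of Tensor and Matrix Relaxations

Table 1 collects the bounds. Its first row is Lemma 1.

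**Table 1.** Order of $N_d(S,\varepsilon)$, where $k=\dim S$ and $L=\log(1/\varepsilon)$.

| Feasible set | Degree | Lower bound | Upper bound |
|---|---|---|---|
| polytope | $d\le2$ | $1$ | $1$ |
| polytope, $k\ge2$ | $d=3$ | $\log L$ | $L^{k/(k+1)}$ |
| compact, $k=2$ | $d=4,5$ | $L^{1/3}$ | $L$ |
| compact, $k=2$ | $d\ge6$ | $L$ | $L$ |
| compact, $k\ge3$ | $d\ge4$ | $L$ | $L$ |

For quartic problems, which are the focus of [12], we obtain the following comparison.

**Corollary 1.** *Let $\dim S\ge3$. For every quadratic reformulation of degree four and size $N$, there is a quartic $f$ with $\|f\|\le1$ for which the CP and CPSD tensor relaxations are exact, while the CP matrix relaxation has a gap of at least $2^{-CN}$.*

*Proof.* The objective of Theorem 2 has minimum zero on $S$ and is nonnegative on $\mathbb R^n$. Its tensor is therefore nonnegative on both tensor cones, and both tensor bounds equal zero. ∎

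The lower bounds extend, with a polynomial loss, to CP programs that do not come from a quadratic problem.

**Proposition 2.** *Let $\mathcal A$ be an affine space of symmetric $N\times N$ matrices, and let $\pi$ be an affine map. Suppose that $\pi(\mathcal A\cap\mathcal{CP}_N)$ contains $(x^\alpha)_{0<|\alpha|\le d}$ for every $x\in S$. Then some quadratic reformulation of size at most $N^3+1$ gives bounds at least as tight as optimization over $\pi(\mathcal A\cap\mathcal{CP}_N)$.*

*Proof.* By Carathéodory's theorem, each matrix in $\mathcal{CP}_N$ equals $\sum_{j=1}^{N^2}u_ju_j^T$ with $u_j\ge0$. Take $z=(1,u_1,\dots,u_{N^2})$. Impose the quadratic equations $\sum_ju_ju_j^T\in\mathcal A$, and represent the monomials by $\pi(\sum_ju_ju_j^T)$. For any feasible matrix in (1), the sum of the corresponding diagonal blocks lies in $\mathcal A\cap\mathcal{CP}_N$. ∎

Call a cone *CP matrix representable* if it is a linear image of a linear section of some $\mathcal{CP}_N$.

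**Theorem 5.**

*(a) The cone $\mathcal C^*_{n,d}(\mathbb R^n_+)$ is CP matrix representable if and only if $n\le2$ or $d\le2$.*

*(b) For even $d$, the cone $\mathcal C^*_{n,d}(\mathbb R^n)$ is CP matrix representable if and only if $n\le2$, or $d=2$, or $(n,d)=(3,4)$.*

*Proof.* The PSD cone of order $N$ is the image of $\mathcal{CP}_{2N}$ under $Z\mapsto[I,-I]Z[I,-I]^T$. So every spectrahedral cone is CP matrix representable.

In (a), the case $d\le2$ is immediate. For $n\le2$, the cone is spectrahedral by the Markov–Lukács description of polynomials nonnegative on a half-line. In the cases listed in (b), every nonnegative form is a sum of squares by Hilbert's theorem, so the dual cone is spectrahedral.

Conversely, suppose that the cone in (a) is representable for some $n,d\ge3$. Its slice on which the entries sum to one is the convex hull of the tensors $M_d(x)$, with $x$ in the standard simplex. On the simplex, all monomials of degree at most $d$ are linear functions of $M_d(x)$. Proposition 2 then gives a reformulation of the simplex with error zero. This contradicts Theorem 4.

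In the remaining cases of (b), fix the entry $X_{1,\dots,1}=1$ and apply Proposition 2 to $S=[0,1]^{n-1}$. The resulting reformulation has $\beta(f)\ge0$ for every globally nonnegative $f\in\mathbb R_d[x]$. This contradicts Theorem 2. ∎

## 6 Conclusion

Over polytopes of dimension at least three, the quadratic approach has three regimes. Quadratic objectives have an exact CP matrix relaxation of fixed size. Cubic objectives need a size that is unbounded but sublogarithmic in $1/\varepsilon$. From degree four on, the optimal size is $\Theta(\log(1/\varepsilon))$, and this holds for every compact feasible set of dimension at least three. Thus CP matrices cannot replace CP tensors exactly, already for cubics on a triangle, although they approximate them exponentially well. These statements concern the size of the relaxations and not the cost of solving them.

Several questions remain open. We have not determined the exact order for cubics, or for degrees four and five in dimension two. For the general CP programs of Proposition 2, in the cases of Theorem 2, our bounds on the matrix order are $\Omega(\log^{1/3}(1/\varepsilon))$ and $O(\log(1/\varepsilon))$. It would also be useful to know how the constants grow with the number of variables.
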